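# The Optimal Approximation Ratio of Black-box Cost-sensitive Boosting with Many Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Cost-sensitive boosting replaces the non-convex cost of a plurality vote by a convex surrogate. We determine how closely the original cost can be approximated. We consider $k$ classes, example-dependent costs, and the best vote with one score per class, evaluated at margin $\gamma\le 1/2$. The booster makes $o(N)$ calls to a base learner that combines $d$ out of $N$ base classifiers.

For fixed $\gamma$ and growing $k$, a finite approximation ratio first becomes possible at $d=(1+o(1))\ln k/\rho(\gamma)$, where $\rho(\gamma)\sim2\gamma$ as $\gamma\to0$. For $d$ between a constant multiple of $\ln k$ and $\sqrt k$, the optimal ratio is $(k/d^2)^{\lfloor1/\gamma\rfloor}$ up to polylogarithmic factors. A ratio of $1+\epsilon$ is reached at $d=\tilde O(\sqrt k/\gamma)$. Gradient boosting on a single convex loss attains these upper bounds, and the lower bounds hold for all black-box boosters.

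## 1 Introduction

When a classifier chooses a treatment, a credit limit or a marketing offer, some wrong choices are nearly harmless and others are very expensive. Which ones are expensive depends on the individual case. A long line of work adapts boosting to such costs, from AdaCost [12] to gradient boosting with stochastic ensembles [1]. The natural objective for these methods is the cost of the label that wins the vote.

This objective is not convex. Lozano and Abe [18] replaced it by the functional $\sum_yC_yH(y|x)^p$, proved convergence for that functional, and expected the approximation to improve as $p$ grows. Their analysis does not compare the cost of the resulting classifier with that of the best vote. Later theories of multi-class and cost-sensitive boosting identify the weak learning guarantees that can be amplified [20, 7, 8], which is a different question.

For ordinary classification error, much is known about this comparison. The hinge loss comes within a factor $O(1/\gamma)$ of the best error at margin $\gamma$, for any number of classes [9]. For binary halfspaces there are nearly matching lower bounds for convex losses and kernel methods [3, 11], and polynomials of higher degree trade running time for accuracy [5]. We know of no corresponding determination of the ratio for example-dependent multi-class costs.

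In this paper we determine that ratio when the number of classes $k$ is large. The governing parameter is the *order* $d$ of the base learner, that is, the number of base classifiers it selects jointly. Stumps have order one, and trees with $d$ tests have order $d$. Let $\alpha_d$ be the best ratio, relative to the best vote at margin $\gamma\le1/2$, attainable with a number of calls sublinear in the size of the base class. For fixed $\gamma$ and $k\to\infty$ there are three regimes.

| Order of the base learner | Optimal ratio $\alpha_d$ | Theorem |
|---|---|---|
| $d\le(1-o(1))\ln k/\rho(\gamma)$ | infinite | 5.1 |
| $C_\gamma\ln k\le d\le\sqrt k$ | $(k/d^2)^{\lfloor1/\gamma\rfloor}$, up to polylogarithmic factors | 5.2 |
| $d\ge C\sqrt k\,\gamma^{-1}\ln^2(k/(\gamma\epsilon))$ | at most $1+\epsilon$ | 5.3 |

The first threshold is sharp. Its constant $\rho(\gamma)$ is the value of an extremal problem in one variable, and $\rho(\gamma)\sim2\gamma$ as $\gamma\to0$. Below the threshold, every booster can be held to the cost of a coin toss although some vote has cost zero. For small $\gamma$, the last threshold is tight up to its logarithmic factors.

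These results settle the role of the exponent in [18]. With a base learner of fixed order and enough classes, no exponent $p$ and no other loss gives a finite ratio. On the other hand, the $p$-th power of a vote is itself a vote over $p$-fold products of base classifiers. Used in this way, $p$-th powers give a finite ratio at about twice the minimum possible order when $\gamma$ is small. We also show that, below order about $\sqrt k$ and for a wide range of costs, no booster improves by more than $O(1/\gamma)$ on the ratio of simple example weighting. This gives a worst-case counterpart to the doubts about specialized cost-sensitive boosters raised in [21].

The closest technical work concerns polynomial threshold functions. Degree $O(\ln k/\sqrt\gamma)$ suffices to recognize whether one given label wins with margin $\gamma$ [16, 4]; see [22] for recent progress on the associated learning problem. With costs one must recognize whether the winner lies in a given *set* of labels, and we show that this needs degree about $\ln k/(2\gamma)$. Our growth lemma adapts Beigel's argument for ODD-MAX-BIT [2], and our block construction adapts that of Klivans and Servedio for decision lists [15]. Deriving learning lower bounds from matching moments is an established technique [10, 13].

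## 2 Preliminaries

Let $Y=\{1,\dots,k\}$ with $k\ge2$, let $0<\gamma\le1/2$, and put $V=[0,1]^k$. A *problem* consists of a finite input space $X$, a list $\mathcal F$ of $N$ base classifiers $f:X\to\{0,1\}$, and a distribution of examples $(x,C)\in X\times[0,1]^k$. The cost of $h:X\to Y$ is $\mathrm{cost}(h)=E[C_{h(x)}]$.

A *vote* is a vector $H=(H_1,\dots,H_k)$ with each $H_y\in\mathrm{conv}(\mathcal F)$. In the terminology of [18], it is an ensemble of the relational hypotheses $(x,y)\mapsto f_y(x)$. A label $y$ is a *contender* at $v\in V$ if $v_y>\max_{y'}v_{y'}-\gamma$. Our benchmark is
$$\mathrm{OPT}_\gamma=\inf_H E\big[\max\{C_y: y\text{ is a contender at }H(x)\}\big].$$
If the winner of $H$ always leads by $\gamma$, the expectation is exactly the cost of $\arg\max_yH_y$.

A *base learner of order $d$* receives an arbitrary real-valued criterion on $d$-tuples of functions $X\to\{0,1\}$. It returns the full tables of a tuple in $\mathcal F^d$ that maximizes the criterion, breaking ties as it likes. This covers weighted error, pseudo-loss and impurity criteria.

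A *booster* knows $X$ and $N$, receives $n$ independent examples, makes adaptive calls to the base learner, and outputs any classifier $h$. It may be randomized, and its computation is unrestricted.

A ratio $\alpha$ is *attainable at order $d$* if, for every $\epsilon>0$, some booster satisfies
$$E[\mathrm{cost}(h)]\le\alpha\,\mathrm{OPT}_\gamma+\epsilon$$
for every problem and base learner, using $o(N)$ calls and a sample size that may depend on $N$ but not on $X$. Here $k,\gamma,d,\epsilon$ are fixed as $N\to\infty$. Some limit on calls is needed, since $N$ calls reveal all of $\mathcal F$.

We write $\alpha_d=\alpha_d(k,\gamma)$ for the infimum of the attainable ratios. It is non-increasing in $d$.

We use the following classical facts; see [6] for the first two.

- **A. Markov's inequality.** If $\deg g\le d$, then $|g'|\le2d^2\max_{[0,1]}|g|$ on $[0,1]$.
- **V. Markov's coefficient bound.** If $\deg g\le d$ and $|g|\le1$ on $[-1,1]$, the coefficient of $z^i$ in $g$ has absolute value at most $d^i/i!$.
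- **John's theorem.** For every seminorm on $\mathbb R^{d+1}$ there is a positive semidefinite quadratic form $q$ with $q\le\|\cdot\|^2\le(d+1)q$.

## 3 Methodology

### 3.1 A Convex Objective Based on Signed Selectors

The $p$-norm functional imitates the indicator of the winner by nonnegative polynomials. We also allow negative values, which need only be controlled in sign at the losing labels.

A *selector* of degree $d$ and weight $W$ is a vector $Q=(Q_1,\dots,Q_k)$ of polynomials of degree at most $d$ such that, for all $v\in V$,
$$\sum_yQ_y(v)\ge1,\qquad\sum_y(Q_y(v))_+\le W,\qquad Q_y(v)\le0\ \text{ if $y$ is not a contender at $v$}.$$

For $u\in\mathbb R^k$ put $\bar u_y=u_y-(\sum_{y'}u_{y'}-1)/k$, so that $\sum_y\bar u_y=1$. We use the loss
$$\psi(u,C)=\sum_yC_y(\bar u_y)_+,\tag{1}$$
which is a form of the hinge loss of Lee, Lin and Wahba [17]. It is convex and $\sqrt k$-Lipschitz in $u$.

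Let $\pi_u$ be the distribution on $Y$ proportional to $(\bar u_y)_+$. Then $\pi_u(y)\le(\bar u_y)_+$. Also, $\bar u_y\le u_y$ when $u=Q(v)$. Hence
$$\sum_y\pi_u(y)C_y\le\psi(u,C),\qquad\psi(Q(v),C)\le W\max\{C_y:y\text{ is a contender at }v\}.\tag{2}$$

### 3.2 Boosting over Products of Base Classifiers

Let $\mathcal G_d$ be the set of products of at most $d$ members of $\mathcal F$, including the constant $1$. Thus $|\mathcal G_d|\le(N+1)^d$. For $S>0$, let $\mathcal U_S$ be the set of maps $U:X\to\mathbb R^k$ whose coordinates lie in $S\cdot\mathrm{conv}(\pm\mathcal G_d)$. Figure 1 depicts Frank–Wolfe boosting over this set.

> - A sample $(x_i,C_i)$, $i=1,\dots,n$, and a base learner of order $d$.
> - A loss $\psi$ that is convex and $L$-Lipschitz in its first argument.
> - Parameters $S$, $\epsilon$ and $T$.
>
> 1. Set $\tau=\epsilon/(2L^2)$ and $\psi_\tau(u,C)=\min_w\{\psi(w,C)+\|u-w\|^2/(2\tau)\}$.
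> 2. Initialize $U=0$.
> 3. **For** $t=0,\dots,T-1$ **Do**
>    - (a) Set $w_{i,y}=\partial_y\psi_\tau(U(x_i),C_i)$.
>    - (b) For each $y$, use one call to find $g_y\in\pm\mathcal G_d$ minimizing $\sum_iw_{i,y}g_y(x_i)$.
>    - (c) Set $U_y:=\frac t{t+2}U_y+\frac2{t+2}Sg_y$ for each $y$.
> 4. Return $U$.

Figure 1: Method *Prod-CSB (Cost-Sensitive Boosting over Products)*.

**Proposition 3.1.** *Suppose $T\ge64kL^2S^2/\epsilon^2$ and $n\ge64k^2L^2S^2\ln(2|\mathcal G_d|)/\epsilon^2$. Then the expected $\psi$-risk of the output of Prod-CSB is within $\epsilon$ of the minimum over $\mathcal U_S$.*

*Consequently, if a selector of degree $d$ and weight $W$ exists, then $\alpha_d\le W$. The number of calls is independent of $N$, and the sample size is logarithmic in $N$.*

*Proof.* The Moreau envelope $\psi_\tau$ is convex and $1/\tau$-smooth, and $\psi-\epsilon/4\le\psi_\tau\le\psi$. In the empirical $L_2$ norm, $\mathcal U_S$ has squared diameter at most $4kS^2$. The Frank–Wolfe error is at most twice the smoothness times the squared diameter, divided by $T+2$ [14, Theorem 1]. Here this is at most $8kS^2/(\tau T)\le\epsilon/4$.

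The vector contraction inequality [19] bounds the Rademacher complexity of the loss class by $\sqrt2L$ times the sum of the complexities of the $k$ coordinate classes. Symmetrization and Massart's finite class bound therefore show that the expected supremum of true minus empirical risk is at most
$$4LkS\sqrt{\ln(2|\mathcal G_d|)/n}\le\epsilon/2.$$
This proves the first claim.

Given a selector, let $S$ bound the sum of the absolute coefficients of each $Q_y$. For any vote $H$, every monomial of degree at most $d$ in $H_1,\dots,H_k$ lies in $\mathrm{conv}(\mathcal G_d)$. Thus $Q(H)\in\mathcal U_S$.

Run the method with the loss of Eq. 1. Draw one uniform $\xi\in(0,1)$, and let $h(x)$ be the $\xi$-quantile of $\pi_{U(x)}$. By Eq. 2, $E[\mathrm{cost}(h)]\le W\,\mathrm{OPT}_\gamma+\epsilon$. □

### 3.3 Constructing Selectors

#### 3.3.1 Coordinatewise Selectors

We first apply the same polynomial to each score. Call a univariate polynomial $g$ *admissible* if it is nonnegative on $[0,1]$ and positive on $[\gamma,1]$. It has *gain* $\Gamma$ if
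$$g(v)\ge\Gamma g(v')\qquad\text{for all }v,v'\in[0,1]\text{ with }v'\le v-\gamma.$$
Let $\Gamma_d$ be the supremum of the gains of admissible polynomials of degree at most $d$.

**Proposition 3.2.** *If $\Gamma_d>2k$, then $\alpha_d<\infty$.*

*Proof.* Take $g$ of gain $2k$, scaled so that its minimum on $[\gamma,1]$ is $2$. Set
$$Q_y(v)=g(v_y)-\frac1k\Big(\sum_{y'}g(v_{y'})-1\Big).$$
These polynomials sum to one and are bounded on $V$. If $y$ is not a contender, the largest score $v^*$ is at least $\gamma$. Then $\sum_{y'}g(v_{y'})-1\ge g(v^*)/2\ge kg(v_y)$, so $Q_y(v)\le0$. Proposition 3.1 applies. □

The power $g(v)=v^d$ has gain $(1-\gamma)^{-d}$, roughly $e^{\gamma d}$. For small $\gamma$ the best exponent is twice as large. The proof uses standard methods for weighted polynomials [23].

**Proposition 3.3.** *For $d\ge2$,*
$$\ln\Gamma_d\ge2\gamma(d-1)-4\ln(2d).\tag{3}$$
*The limit $\rho(\gamma)=\lim_d d^{-1}\ln\Gamma_d$ exists, equals $\sup_dd^{-1}\ln\Gamma_d$, and satisfies*
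$$2\gamma\le\rho(\gamma)\le\frac{2\gamma}{1-\frac43\gamma^{2/3}}.\tag{4}$$

*Proof.* Let $\mu$ have density $(1-\cos\phi)/(2\pi)$ on $[0,2\pi]$. Let $\phi_j$ be its $(j-\frac12)/d$ quantile, and let $a=1-1/d$. Writing $\cos\theta=2v-1$, define
$$g(v)=\prod_{j=1}^d|e^{i\theta}-ae^{i\phi_j}|^2.$$
The points $\phi_j$ are symmetric about $\pi$, so this is an even trigonometric polynomial of degree at most $d$. It is therefore a polynomial in $v$ of degree at most $d$, and it is positive on $[0,1]$.

The function
$$\phi\mapsto\ln|e^{i\theta}-ae^{i\phi}|^2=-2\sum_{j\ge1}\frac{a^j}{j}\cos j(\theta-\phi)$$
has $\mu$-mean $a\cos\theta$ and total variation at most $4\ln(2d)$. The empirical distribution function of the $\phi_j$ is within $1/(2d)$ of that of $\mu$. Integration by parts gives
$$|\ln g(v)-(d-1)(2v-1)|\le2\ln(2d),$$
and Eq. 3 follows.

Conversely, let $g$ be admissible, with degree at most $d$ and gain $\Gamma>1$. Scale it so that its maximum on $[0,1]$ is $g(v^*)=1$. Put $\lambda=\gamma^{-1}\ln\Gamma$ and $G(l)=g(lv^*)$. The maximum of $g$ on $[0,l]$ grows by a factor of at least $\Gamma$ whenever $l$ increases by $\gamma$. Hence
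$$0\le G(l)\le\Gamma^{-\lfloor(1-l)/\gamma\rfloor}\le e^{-\lambda(1-\gamma-l)}\qquad(0\le l\le1).$$

Let $s=\gamma^{1/3}$, $b=1/\cosh^2s$ and $l(z)=b(2+z+z^{-1})/4$. The function
$$\Phi(z)=G(l(z))\,z^{-d}\exp\big(-\lambda b(1+z^{-1})/2\big)$$
is analytic on $|z|\ge1$, including at infinity. On the unit circle, $l(z)\in[0,b]$ and the exponential has modulus $e^{-\lambda l(z)}$. By the maximum principle, $|\Phi|\le e^{-\lambda(1-\gamma)}$ on $|z|\ge1$.

At $z=e^{2s}$ we have $l(z)=1$ and $b(1+z^{-1})/2=1-\tanh s$. Since $G(1)=1$, we obtain $\lambda(\tanh s-\gamma)\le2sd$. Using $\tanh s\ge s-s^3/3$ gives
$$\ln\Gamma\le\frac{2\gamma d}{1-\frac43\gamma^{2/3}}.$$

Finally, multiplying polynomials shows that $\Gamma_{d+d'}\ge\Gamma_d\Gamma_{d'}$. Fekete's lemma gives the statement about the limit, and Eq. 4 follows from the two bounds. □

#### 3.3.2 Block Selectors

Higher degree can be used to reduce the weight. We find a leader within each block of labels, so that exponential weights are needed only to compare the leaders.

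**Proposition 3.4.** *Let $J$ be a positive integer with $\sigma=\gamma-1/(J+1)>0$. Let $r\in\{1,\dots,k\}$, $0<\epsilon\le1$, and $\Lambda=\ln(kJr^J/\epsilon)$. There is a selector of weight $(1+\epsilon)r^J$ and degree $O(\sqrt{k/r}\,\Lambda^2/\sigma)$. For $r=k$, degree $O(\Lambda/\sigma)$ suffices. The implied constants are absolute.*

*Proof.* **Step 1: a selector for integer levels.** Partition $Y$ into $r$ nonempty blocks of size at most $b=\lceil k/r\rceil$. Given levels $a\in\{0,\dots,J\}^k$, the *leader* of a block is its first label of highest level. Put $\omega_0=0$ and $\omega_i=r^{i-1}$ for $i\ge1$. Define
$$Z=\sum_{\text{leaders }y}\omega_{a_y},\qquad q_y(a)=I(y\text{ is a leader})\Big(\omega_{a_y}-\frac{Z-1}r\Big).$$
Then $\sum_yq_y=1$. If $Z=0$, then $\sum_y(q_y)_+=1$. Otherwise $Z\ge1$, and $\sum_y(q_y)_+\le Z\le r^J$.

Moreover, $q_y\le0$ whenever $a_y<\max_{y'}a_{y'}$. This is clear unless $y$ is a leader, in which case another leader has a higher level. If $a_y=0$, this gives $Z\ge1$. If $a_y\ge1$, it gives $Z\ge r\omega_{a_y}+1$. Either way $q_y\le0$.

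**Step 2: approximating the leader test.** Let $e_{y,i}$ indicate that $y$ is a leader of level $i$. Then $q_y$ is a quadratic polynomial in these indicators, with absolute coefficients summing to at most $M=3(J+1)^2kr^J$. Set $\eta=\epsilon/(12k^2M)$, so that $\ln(1/\eta)=O(\Lambda)$.

We have $e_{y,i}=I(a_y=i)\,I(s_{y,i}=0)$. Here $s_{y,i}$ counts the other labels $y'$ of the block with $a_{y'}>i$, or with $a_{y'}=i$ and $y'<y$. Replace $I(s=0)$ by
$$\frac{\mathrm{Ch}_D(1+2(1-s)/b)}{\mathrm{Ch}_D(1+2/b)},\qquad D=\lceil\sqrt b\ln(2/\eta)\rceil,$$
where $\mathrm{Ch}_D$ is the Chebyshev polynomial of degree $D$. This expression equals $1$ at $s=0$. It is at most $\eta$ in absolute value for $1\le s\le b$, because $\mathrm{Ch}_D(1+2/b)\ge\frac12e^{D/\sqrt b}$.

The resulting function $\tilde q_y$ satisfies $|\tilde q_y-q_y|\le2M\eta$. It is a sum of terms that each depend on at most $2(D+1)$ levels. If $r=k$, no replacement is needed, and each term depends on at most two levels.

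**Step 3: rounding scores to levels.** Let $j=\lceil25/\sigma\rceil$ and $t=\lceil\ln(1/\eta)\rceil$. Let $\xi$ have the Jackson density on $[-\pi,\pi]$, proportional to
$$\Big(\frac{\sin(j\phi/2)}{j\sin(\phi/2)}\Big)^{2t}.$$
The ratio in parentheses is at least $2/\pi$ for $|\phi|\le\pi/j$, and its absolute value is at most $\pi/(j|\phi|)$. Integrating these bounds gives
$$P(|\xi|>\sigma)\le\frac\pi2\Big(\frac{\pi^2}{2j\sigma}\Big)^{2t-1}\le e^{-t}\le\eta.$$

Write $v_y=(1+\cos\theta_y)/2$. Using independent copies $\xi_y$, set
$$\hat v_y=\frac{1+\cos(\theta_y+\xi_y)}2,\qquad a_y=\lfloor(J+1)\hat v_y\rfloor.$$
Almost surely $a_y\le J$. Each probability $P(a_y=i)$ is an even trigonometric polynomial in $\theta_y$ of degree at most $t(j-1)$. Hence it is a polynomial in $v_y$ of degree $O(\Lambda/\sigma)$. By independence, $P_y(v)=E[\tilde q_y(a)]$ is a polynomial of the degree claimed.

**Step 4: normalization.** With probability at least $1-k\eta$, every $|\hat v_y-v_y|$ is at most $\sigma/2$. Since $\gamma-\sigma=1/(J+1)$, every non-contender then has a level below the maximum. So $P_y(v)\le\zeta:=3kM\eta$ for non-contenders. For every $y$ we also have $|P_y-E[q_y]|\le\zeta$. Therefore
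$$Q_y=\frac{P_y-\zeta}{1-2k\zeta}$$
is a selector of weight $r^J/(1-2k\zeta)$. As $2k\zeta=\epsilon/2$, this is at most $(1+\epsilon)r^J$. □

## 4 Lower Bound Analysis

Split $Y$ into sets $A$ and $B$, each of size at least $\lfloor k/2\rfloor$. Let
$$V_A=\Big\{v\in V:\max_{y\in A}v_y\ge\max_{y\in B}v_y+\gamma\Big\},$$
and define $V_B$ symmetrically.

For $\delta\ge0$, a *$(d,\delta)$-pair* consists of two distributions $\nu_A,\nu_B$, each supported on finitely many rational points of $V$. They must have the same moments up to degree $d$ and satisfy $\nu_A(V_A)\ge1-\delta$ and $\nu_B(V_B)\ge1-\delta$. For $\delta\ge1$ such a pair exists trivially.

### 4.1 From Matching Moments to Hard Problems

Let $c^A\in[0,1]^k$ equal $1$ on $B$ and be at most $\beta$ on $A$. Let $c^B$ satisfy the symmetric conditions. Unless stated otherwise, $\beta=0$.

**Proposition 4.1.** *Suppose a $(d,\delta)$-pair exists. Then there is an integer $m$ with the following property. For every finite $X$ and every $N\ge2km$ divisible by $km$, there are a random problem with costs in $\{c^A,c^B\}$ and a random base learner of order $d$ such that $E[\mathrm{OPT}_\gamma]\le\beta+\delta$, while every booster with $n$ examples and $T$ calls has*
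$$E[\mathrm{cost}(h)]\ge\frac12-\frac n{|X|}-\frac{d(km)^{d+1}T}N.\tag{5}$$
*In particular, $\alpha_d\ge1/(2\delta)$, and $\alpha_d=\infty$ if $\delta=0$.*

*Proof.* Choose $m\ge d$ so that both distributions are supported on $\{0,1/m,\dots,1\}^k$. Given $v$, draw a $k\times m$ array of bits with independent rows, where row $y$ is uniform subject to having $mv_y$ ones. Let $\mathsf P_A$ and $\mathsf P_B$ be the laws of this array for $v\sim\nu_A$ and $v\sim\nu_B$.

Given $v$, the probability that $j$ specified bits all equal one is a product of normalized falling factorials of the numbers $mv_y$. It is a polynomial of degree $j$ in $v$. By inclusion and exclusion, $\mathsf P_A$ and $\mathsf P_B$ have the same marginal on any $d$ bits.

Let $x$ be uniform on $X$. Give each point an independent uniform type in $\{A,B\}$, and the corresponding cost vector. Divide the $N$ base classifiers into $N/(km)$ *committees* of size $km$, and draw their values independently across points and committees:

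- The first committee has law $\mathsf P_A$ or $\mathsf P_B$ at $x$, according to the type of $x$.
- Every other committee has law $\mathsf P_A$ at every $x$.

Averaging the rows of the first committee gives a vote whose value at $x$ has law $\nu_A$ or $\nu_B$, according to the type. Thus $E[\mathrm{OPT}_\gamma]\le\beta+\delta$.

The base learner breaks ties by a uniformly random ordering of the index tuples. Say that a run *touches* a committee if some returned tuple contains one of its members. We bound the probability of touching the first committee.

Fix a nonempty set $I$ of at most $d$ members of that committee. Define a modified experiment that keeps the tables in $I$ and redraws the rest of the committee, at each $x$, from $\mathsf P_A$ conditioned on the bits in $I$. Everything else is unchanged, including the sample, the booster's coins and the tie order.

In the modified experiment, the committees are independent, identically distributed, and independent of the types. A run touches at most $dT$ of them. By symmetry, it touches the first with probability at most $dTkm/N$.

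Suppose the original run first touches the first committee at call $t$, and let $I$ be the set of that committee's members in the answer. We claim that the modified run for this $I$ touches the committee by call $t$. If it has not done so earlier, both runs have so far received the best tuples avoiding the first committee. They therefore submit the same criterion at call $t$. The original answer has the same tables in both experiments, and it beats all tuples avoiding that committee. This proves the claim.

There are at most $(km)^d$ sets $I$. So the original run touches the first committee with probability at most $d(km)^{d+1}T/N$.

Outside this event, the run coincides with a reference run in which the base learner ignores the first committee. In the reference run, the type of a point outside the sample is independent of the output. Since $c^A_y+c^B_y\ge1$ for all $y$, the expected cost of that run is at least $\frac12(1-n/|X|)$. This gives Eq. 5.

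For the last assertion, take $N$ large, then $|X|$ large, and let $\epsilon\to0$ in the definition of an attainable ratio. □

The same pairs obstruct convex relaxations when the base classifiers are given explicitly. In the following sense, no dictionary of size $o(N^{d+1})$ escapes the bounds for the $O(N^d)$ products in $\mathcal G_d$.

**Proposition 4.2.** *Suppose a $(d,\delta)$-pair exists. Fix $S$, a dimension $q$, and a loss $\psi(u,C)$ that is convex and Lipschitz in $u\in\mathbb R^q$. Assume that each $u$ has a label distribution $\pi_u$ with $\psi(u,C)\ge\sum_y\pi_u(y)C_y$ for all $C$.*

*For each $N$, let $\mathcal G$ be any set of $o(N^{d+1})$ functions $\{0,1\}^N\to[-1,1]$. Then there are problems on $\{0,1\}^N$, with the coordinates as base classifiers, such that $\mathrm{OPT}_\gamma\le\delta$ but every $U$ with coordinates in $S\cdot\mathrm{conv}(\pm\mathcal G)$ has $\psi$-risk at least $\frac12-o(1)$.*

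*Proof.* Fix a placement of the $km$ array entries among the $N$ coordinates. To generate an example, draw a uniform type and take its cost vector. Draw the placed bits from $\mathsf P_A$ or $\mathsf P_B$ accordingly, and the remaining bits uniformly. As before, $\mathrm{OPT}_\gamma\le\delta$.

Let $\Delta(g)=E[g\mid A]-E[g\mid B]$. In the Fourier expansion of $g$, only sets $I$ of more than $d$ placed coordinates contribute to $\Delta(g)$. By Cauchy–Schwarz, $\Delta(g)^2\le4\cdot2^{km}\sum_I\hat g(I)^2$, where the sum is over those sets.

A uniformly random placement contains a given set of more than $d$ coordinates with probability at most $(km/N)^{d+1}$. By Parseval's identity, some placement therefore has
$$\sum_{g\in\mathcal G}\Delta(g)^2\le4\cdot2^{km}|\mathcal G|(km/N)^{d+1}=o(1).$$
For this placement, the conditional means $u_A,u_B$ of $U$ differ by $o(1)$, uniformly in $U$. By Jensen's inequality, the risk is at least
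$$\tfrac12\psi(u_A,c^A)+\tfrac12\psi(u_B,c^B)\ge\tfrac12\sum_y\pi_{u_A}(y)(c^A_y+c^B_y)-o(1)=\tfrac12-o(1).\qquad□$$

### 4.2 Growth of Separating Polynomials

We obtain pairs by ruling out separating polynomials.

**Lemma 4.3.** *Let $0\le\delta<1$. If no $(d,\delta)$-pair exists, there is a nonzero polynomial $P$ of degree at most $d$ with*
$$|P|\le1\text{ on }V,\qquad P\ge\delta/2\text{ on }V_A,\qquad P\le-\delta/2\text{ on }V_B.\tag{6}$$

*Proof.* Consider the vectors of moments of degrees $1$ to $d$ of the distributions allowed for $\nu_A$, and of those allowed for $\nu_B$. They form two disjoint nonempty convex sets in a finite-dimensional space. Hence some nonconstant $P$ of degree at most $d$ satisfies $E_{\nu_A}P\ge E_{\nu_B}P$ for all allowed choices.

Taking two-point distributions gives
$$(1-\delta)(P(v)-P(w))\ge\delta(P(u')-P(u))$$
for rational $v\in V_A$, $w\in V_B$ and $u,u'\in V$. The sets $V_A$ and $V_B$ are unions of full-dimensional polytopes, so the inequality extends to real points.

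Scale $P$ so that $\max_VP-\min_VP=1$. Then $\min_{V_A}P-\max_{V_B}P\ge\delta$. Subtracting the midpoint of these two values gives Eq. 6. □

The next lemma shows that such a polynomial must grow by a large factor each time the scores are allowed to rise by $\gamma$. Put
$$K_d=\frac{\lfloor k/2\rfloor}{2d^2}.$$

**Lemma 4.4.** *Let $[u,u']\subseteq[0,1]$ and $\kappa\ge0$. Let $P$ have degree at most $d$. Within the cube $[u,u']^k$, suppose $P\ge\kappa$ on $V_A$ and $P\le-\kappa$ on $V_B$. Put $M(l)=\max_{[u,l]^k}|P|$. Then, for $u\le l\le u'-\gamma$,*
$$M(l+\gamma)\ge K_d\,(M(l)+\kappa).$$
*In particular, $M(u+j\gamma)\ge K_d^j\kappa$ for every positive integer $j$ with $u+j\gamma\le u'$.*

*Proof.* Let $v$ attain $M(l)$. By symmetry, assume $P(v)\ge0$. Raising any one coordinate in $B$ to $l+\gamma$ moves $v$ into $V_B$, and so decreases $P$ by at least $M(l)+\kappa$.

Now raise each coordinate in $B$ independently with probability $t$, and let $\varphi(t)$ be the expected value of $P$. A monomial involves at most $d$ coordinates, so $\varphi$ is a polynomial of degree at most $d$. It is bounded in absolute value by $M(l+\gamma)$ on $[0,1]$, and
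$$\varphi'(0)\le-|B|\,(M(l)+\kappa).$$
A. Markov's inequality completes the proof. □

## 5 The Optimal Approximation Ratio

We now combine the two analyses. Let $d^*(k,\gamma)$ be the least order $d$ with $\alpha_d<\infty$.

**Theorem 5.1.** *For each fixed $\gamma\in(0,1/2]$, as $k\to\infty$,*
$$d^*(k,\gamma)=(1+o(1))\frac{\ln k}{\rho(\gamma)}.$$
*If $\gamma\to0$ and $1/\gamma=k^{o(1)}$, then $d^*(k,\gamma)=(1+o(1))\ln k/(2\gamma)$.*

*In both cases, fix $\eta>0$, and let $k$ be large and $d\le(1-\eta)\ln k/\rho(\gamma)$. Then for every booster with $o(N)$ calls and sample size independent of $X$, there are problems and base learners with $\mathrm{OPT}_\gamma=0$ on which its expected cost is at least $\frac12-o(1)$ as $N\to\infty$.*

*Proof.* For fixed $\gamma$, the upper bound follows from Proposition 3.2 and the definition of $\rho$. In the second case it follows from Proposition 3.2 and Eq. 3, since $\ln d=o(\ln k)$ at the stated order.

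For the lower bound, suppose no $(d,0)$-pair exists. Take $P$ from Lemma 4.3, with homogeneous parts $P_0,\dots,P_d$. Then
$$M(l)=\max_{[0,l]^k}|P|=\max_{v\in V}\Big|\sum_{i=0}^dl^iP_i(v)\Big|$$
is a seminorm evaluated at $(1,l,\dots,l^d)$. By John's theorem, there is a nonnegative univariate polynomial $g$ of degree at most $2d$ with
$$g(l)\le M(l)^2\le(d+1)g(l)\qquad(0\le l\le1).$$

Since $P\ne0$, we have $M(l)>0$ for $l>0$, so $g$ is admissible. By Lemma 4.4 and the monotonicity of $M$, it has gain $K_d^2/(d+1)$. Proposition 3.3 now gives
$$\frac{K_d^2}{d+1}\le\Gamma_{2d}\le e^{2\rho(\gamma)d}.$$

If $d\le(1-\eta)\ln k/\rho(\gamma)$, then $d=k^{o(1)}$. The left side is then $k^{2-o(1)}$, and the right side is at most $k^{2-2\eta}$. This is impossible for large $k$. Hence a $(d,0)$-pair exists, and Proposition 4.1 applies. Finally, Eq. 4 gives $\rho(\gamma)\sim2\gamma$ as $\gamma\to0$. □

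Thus transforming each score separately, as in [18], is asymptotically as good as using arbitrary multivariate polynomials, if the aim is a finite ratio. For fixed $\gamma$ and $\eta$, order $(1+\eta)\ln k/\rho(\gamma)$ is reached by taking $g$ in Proposition 3.2 to be a power of one fixed polynomial. The parameter $S$, and with it the number of calls, is then polynomial in $k$.

**Theorem 5.2.** *Fix $\gamma\in(0,1/2]$ and let $J=\lfloor1/\gamma\rfloor$. For all $k\ge2$ and $d\ge1$,*
$$\alpha_d\ge\frac14\Big(\frac{\lfloor k/2\rfloor}{2d^2}\Big)^J.$$
*There is a constant $C_\gamma$ such that, whenever $C_\gamma\ln k\le d\le\sqrt k$,*
$$\alpha_d\le C_\gamma\Big(\frac{k\ln^4k}{d^2}\Big)^J.$$

*Proof.* By Lemma 4.4, a polynomial satisfying Eq. 6 has $1\ge M(J\gamma)\ge K_d^J\delta/2$. Hence a $(d,\delta)$-pair exists for every $\delta>2K_d^{-J}$. Proposition 4.1 gives the lower bound.

For the upper bound, apply Proposition 3.4 with this $J$ and $\epsilon=1$. Here $\sigma>0$ depends only on $\gamma$, and $\Lambda=O_\gamma(\ln k)$. So, for some $C$ depending only on $\gamma$, the degree is at most $C\sqrt{k/r}\ln^2k$, and at most $C\ln k$ when $r=k$. Choose
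$$r=\min\{k,\lceil C^2k\ln^4k/d^2\rceil\}.$$
If $d\ge C\ln k$, the degree is at most $d$. Proposition 3.1 gives $\alpha_d\le2r^J$, and $r=O_\gamma(k\ln^4k/d^2)$ because $d\le\sqrt k$. □

The next theorem locates the order needed for a constant ratio, including its dependence on the margin.

**Theorem 5.3.** *There is an absolute constant $C$ such that, for $0<\epsilon\le1$,*
$$d\ge C\,\frac{\sqrt k}{\gamma}\ln^2\frac k{\gamma\epsilon}\quad\Longrightarrow\quad\alpha_d\le1+\epsilon.$$
*Conversely, let $\alpha\ge1$ and $j=\lceil\log_2(64\alpha)\rceil$, and suppose $j\gamma\le1$. If $\alpha_d\le\alpha$, then*
$$d\ge\frac1{3\gamma}\Big(\frac{\sqrt{\lfloor k/2\rfloor}}{2j}-1\Big).$$

*Proof.* The first claim follows from Propositions 3.1 and 3.4 with $r=1$ and $J=\lfloor2/\gamma\rfloor$, for which $\sigma>\gamma/2$.

For the converse put $\delta=1/(4\alpha)$, so that $2^j\ge16/\delta$. By Proposition 4.1, no $(d,\delta)$-pair exists. Take $P$ satisfying Eq. 6, and expand it into homogeneous parts about the center of $V$.

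Consider the concentric cube of side $s=j\gamma$. V. Markov's bound, applied along lines through the center, shows that the part of degree $i$ is at most $(ds)^i/i!$ in absolute value on this cube. Truncate the expansion at degree $D=\lceil3ds\rceil+j-2$. The error on the cube is at most
$$\sum_{i>D}\frac{(ds)^i}{i!}\le2^{-D}e^{2ds}\le2^{2-j}\le\delta/4.$$

On this cube, the truncated polynomial is bounded by $2$ and satisfies the assumptions of Lemma 4.4 with $\kappa=\delta/4$. Hence $K_D^j\le8/\delta<2^j$, which means $D>\frac12\sqrt{\lfloor k/2\rfloor}$. Since $D\le j(3d\gamma+1)$, the claim follows. □

The lower bounds so far use several labels of zero cost, but exact ties are not essential. Say that costs have *range $R$* if each cost vector has exactly one zero entry and its other entries are within a factor $R\ge1$ of each other. Let $\alpha_d(R)$ be the optimal ratio on such problems.

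**Theorem 5.4.** *With $J=\lfloor1/\gamma\rfloor$,*
$$\tfrac16\min\{R,K_d^J\}\le\alpha_d(R)\le(1+1/\gamma)R.$$
*The upper bound is attained at order one, using only the zero-cost label and the largest cost of each example.*

*Proof.* Let $c^A$ be $0$ at one label of $A$, $1/R$ on the rest of $A$, and $1$ on $B$. Define $c^B$ symmetrically. Apply Proposition 4.1 with $\beta=1/R$ and $\delta\downarrow2K_d^{-J}$. This gives $\alpha_d(R)\ge(2/R+4K_d^{-J})^{-1}$, which implies the lower bound.

For the upper bound, let $y^*$ be the zero-cost label and $C_{\max}=\max_yC_y$. Use the weighted Crammer–Singer loss [9],
$$\psi(u,C)=C_{\max}\max_y\{I(y\ne y^*)+(u_y-u_{y^*})/\gamma\}.$$
It is convex and Lipschitz, and it bounds the cost of $\arg\max_yu_y$.

At $v\in V$, this loss vanishes if $y^*$ is the only contender. Otherwise it is at most $(1+1/\gamma)C_{\max}$, while some contender costs at least $C_{\max}/R$. The first part of Proposition 3.1, with $d=S=1$, completes the proof. □

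Hence, whenever $R\le K_d^J$, no booster of order $d$ improves on the ratio of example weighting by more than a factor $6(1+1/\gamma)$.

## 6 Concluding Remarks

For a fixed margin and many classes, we have determined the order at which cost-sensitive boosting first admits an approximation guarantee. From a constant multiple of that order up to $\sqrt k$, we have determined the optimal ratio up to polylogarithmic factors. One convex loss achieves these bounds, so non-convex boosting cannot substantially improve them.

The results have two limits. First, the lower bounds concern black-box boosters and the optimal values of convex relaxations, and their constants in $N$ depend on $k,\gamma,d$. They are not running-time lower bounds for arbitrary algorithms. Second, the number of calls used with block selectors is independent of $N$ but may be exponential in $d$.

The upper bounds also apply to the stochastic ensembles of [1, 18], by taking the indicators $I(h(x)=y)$ as base classifiers. The scores of such ensembles sum to one, which can make the problem easier, and their optimal ratio remains open. So does the exact threshold when $k$ is only polynomial in $1/\gamma$.

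## References

[1] N. Abe, B. Zadrozny, and J. Langford. An iterative method for multi-class cost-sensitive learning. In *KDD*, 2004.

[2] R. Beigel. Perceptrons, PP, and the polynomial hierarchy. *Computational Complexity*, 4:339–349, 1994.

[3] S. Ben-David, D. Loker, N. Srebro, and K. Sridharan. Minimizing the misclassification error rate using a surrogate convex loss. In *ICML*, 2012.

[4] A. Beygelzimer, D. Pál, B. Szörényi, D. Thiruvenkatachari, C.-Y. Wei, and C. Zhang. Bandit multiclass linear classification: Efficient algorithms for the separable case. In *ICML*, 2019.

[5] A. Birnbaum and S. Shalev-Shwartz. Learning halfspaces with the zero-one loss: Time-accuracy tradeoffs. In *NIPS*, 2012.

[6] P. Borwein and T. Erdélyi. *Polynomials and Polynomial Inequalities*. Springer, 1995.

[7] M. Bressan, N. Brukhim, N. Cesa-Bianchi, E. Esposito, Y. Mansour, S. Moran, and M. Thiessen. Of dice and games: A theory of generalized boosting. In *COLT*, 2025.

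[8] M. Bressan, N. Brukhim, N. Cesa-Bianchi, E. Esposito, Y. Mansour, S. Moran, and M. Thiessen. Generalized adaptive boosting and the geometry of mistakes. arXiv:2611.12696, 2026.

[9] K. Crammer and Y. Singer. On the algorithmic implementation of multiclass kernel-based vector machines. *Journal of Machine Learning Research*, 2:265–292, 2001.

[10] D. Dachman-Soled, V. Feldman, L.-Y. Tan, A. Wan, and K. Wimmer. Approximate resilience, monotonicity, and the complexity of agnostic learning. In *SODA*, 2015.

[11] A. Daniely, N. Linial, and S. Shalev-Shwartz. The complexity of learning halfspaces using generalized linear methods. In *COLT*, 2014.

[12] W. Fan, S. J. Stolfo, J. Zhang, and P. K. Chan. AdaCost: Misclassification cost-sensitive boosting. In *ICML*, 1999.

[13] A. Gollakota, S. Karmalkar, and A. Klivans. The polynomial method is universal for distribution-free correlational SQ learning. arXiv:2010.11925, 2020.

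[14] M. Jaggi. Revisiting Frank–Wolfe: Projection-free sparse convex optimization. In *ICML*, 2013.

[15] A. Klivans and R. Servedio. Toward attribute efficient learning of decision lists and parities. *Journal of Machine Learning Research*, 7:587–602, 2006.

[16] A. Klivans and R. Servedio. Learning intersections of halfspaces with a margin. *Journal of Computer and System Sciences*, 74(1):35–48, 2008.

[17] Y. Lee, Y. Lin, and G. Wahba. Multicategory support vector machines. *Journal of the American Statistical Association*, 99:67–81, 2004.

[18] A. C. Lozano and N. Abe. Cost-sensitive boosting with p-norm loss functions and its applications. See also: Multi-class cost-sensitive boosting with p-norm loss functions. In *KDD*, 2008.

[19] A. Maurer. A vector-contraction inequality for Rademacher complexities. In *ALT*, 2016.

[20] I. Mukherjee and R. E. Schapire. A theory of multiclass boosting. *Journal of Machine Learning Research*, 14:437–497, 2013.

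[21] N. Nikolaou, N. Edakunni, M. Kull, P. Flach, and G. Brown. Cost-sensitive boosting algorithms: Do we really need them? *Machine Learning*, 104:359–384, 2016.

[22] S. Patel and S. Vempala. Tight bounds for learning polyhedra with a margin. arXiv:2604.14614, 2026.

[23] E. B. Saff and V. Totik. *Logarithmic Potentials with External Fields*. Springer, 1997.
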